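# On the Stability of Greedy Decision Trees under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kutin and Niyogi asked whether decision tree learners are stable in any sense. This paper concerns greedy top-down induction with the Gini or entropy criterion, grown to depth $D$ with splits from a class of VC-dimension $d$. We prove that resampling one of $m$ training examples leaves the entire tree unchanged, except with probability $(d\log m)^{\mathrm{O}(D^2)}m^{-1/2}$. The bound holds for every distribution on examples with binary labels, however many splits are tied in the population, and the exponent $1/2$ cannot be improved. This answers the question positively for trees of bounded depth, and yields a distribution-free guarantee for their leave-one-out error.

## I. Introduction

Breiman [3] placed decision trees among the unstable learning methods: a small change in the data can alter one split, and with it everything below. Stability guarantees, which began with the local rules of Devroye and Wagner [6], were later obtained for regularization [2] and for Empirical Risk Minimization (ERM) [10], [14]. At the end of their study of almost-everywhere stability, Kutin and Niyogi asked whether decision trees are "stable in any sense" [10, Section 7]. We show that greedy trees of bounded depth, grown by the criteria of CART [4] and ID3 [12], are stable in a strong sense. For fixed depth and VC-dimension, the worst-case probability that one resampled example changes anything in the tree is of order $m^{-1/2}$, up to logarithmic factors.

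Earlier analyses restrict the problem or alter the algorithm. Bühlmann and Yu [5] found the limiting law of a single split under smoothness and uniqueness assumptions. Zhou, Zhou and Hooker [16] derived a central limit theorem for the difference in Gini index between given splits. Arsov, Pavlovski and Kocarev [1] state a hypothesis stability bound of $1/v$ for trees with $v$ leaves; it does not decrease with $m$, and their argument treats the partition as unaffected by the removed example. Stability can also be enforced by randomizing the splits [7] or by bagging [15]. To our knowledge, no distribution-free bound tending to zero has been published for the unmodified algorithm with real-valued features.

Freedom from distributional assumptions matters because redundant and irrelevant features create exactly the ties that uniqueness assumptions exclude. Two fixed splits rarely change places. However, a single real feature offers up to $m-1$ splits, and the examples reaching a node are selected by earlier data-dependent choices, so a direct union bound is vacuous. We show that after all but a polylogarithmically small fraction of the sample is revealed, only polylogarithmically many splits remain in contention on average. For axis-parallel splits the resulting bound is also polylogarithmic in the number of features. We have not optimized the powers of the logarithms, and we do not treat multiclass labels or the gain ratio criterion.

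## II. Preliminaries

Examples are drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{0,1\}$. For a sample $S=(Z_1,\dots,Z_m)$, we write $S^i$ for the sample without $Z_i$, and $S^{i,U}$ for the sample with $Z_i$ replaced by an independent example $U$. The 0-1 loss is $\ell$ and the risk is $\mathrm R$. Signs take values in $\{-1,0,1\}$, and $C$ denotes absolute constants that may change between occurrences. We assume measurability throughout.

A *split* is a function $h:\mathcal X\to\{0,1\}$, identified with the set on which it equals $1$. The class $\mathcal H$ of splits has VC-dimension at most $d$, where $d\ge1$. To break ties we fix a total order on $\mathcal H$, such that every nonconstant pattern induced on a finite set is induced by a first split. Any well-ordering qualifies. So do the axis-parallel splits $\mathbf 1[x_j\le t]$ on $\mathbb R^p$, ordered by $j$ and then $t$; for these $d=\mathrm O(\log(p+1))$.

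Let $\phi$ be either the Gini index $q(1-q)$ or the entropy $-q\log q-(1-q)\log(1-q)$. The *impurity* of label counts $u=(u_0,u_1)$ is
$$I(u)=(u_0+u_1)\,\phi\!\left(\frac{u_1}{u_0+u_1}\right),\qquad I(0)=0 .$$
The *table* of $h$ at a node is $c=(u,v)$, where $u$ and $v$ count the labels of the node's examples inside and outside $h$. Its *gain* is $I(u+v)-I(u)-I(v)$. Put $a=u_1/(u_0+u_1)$ and $b=v_1/(v_0+v_1)$. The gain is positive when both sides are nonempty and $a\ne b$, and is zero otherwise. The *signed gain* $G(c)$ is the gain multiplied by the sign of $a-b$. For $s\in\mathbb R^2$ let $c\oplus s=(u+s,v-s)$. Every other table at the same node has this form.

*Definition 2.1:* Fix $D\ge1$ and $\nu,\alpha\ge0$. The *greedy tree* $T_S$ is grown from the root as follows. If a node has depth less than $D$, contains at least $\nu$ examples, and admits a split of gain greater than $\alpha$, it is divided by the first split of maximum gain. Otherwise it is a leaf carrying its majority label, with ties going to $0$.

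*Definition 2.2:* A learning algorithm $S\mapsto f_S$ is *weakly $(0,\delta)$-hypothesis-stable* [10] if, for each $i$, the functions $\ell(f_S,\cdot)$ and $\ell(f_{S^{i,U}},\cdot)$ coincide with probability at least $1-\delta$.

This implies the CV, overlap and training stability of [10] with the same parameters. We bound $\Pr(T_S\ne T_{S^{i,U}})$, where equal trees must have the same shape, splits and labels, and any such bound is an admissible $\delta$. The case of a single leaf is known [10].

*Theorem 2.3:* If the labels are fair coins, resampling one example changes the majority label with probability $\Theta(m^{-1/2})$.

Rubinstein and Simma [14] obtained the same rate for the CV-stability of ERM on finite classes with several risk minimizers, by reducing to near-ties between pairs of hypotheses. We use that pairwise technique in our last step, once the class has been cut down to a short list.

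We also need Hoeffding's inequality and the following Chernoff bounds. If $X$ is a sum of independent Bernoulli variables and has mean $\mu$, then
$$\Pr(X<\mu/2-t)\le e^{-t},\qquad \Pr(X>2\mu+t)\le e^{-t}. \tag{1}$$

## III. Competing Splits at a Single Node

We begin with one fixed comparison.

*Lemma 3.1:* Let $n$ points be divided into $g$ groups, and let $\psi$ be a real function of the numbers of points selected from the groups. Suppose that the sign of $\psi$ changes at most $\kappa$ times along any line on which two counts vary with a fixed sum and the others are fixed. Select $k$ points uniformly, where $0<k<n$, and exchange a uniform selected point for a uniform unselected one. Then the sign of $\psi$ changes with probability at most $g^2\kappa\, n^{3/2}/(k(n-k))$.

*Proof:* Fix an ordered pair of distinct groups, of sizes $n_1,n_2$. Condition on the other counts, so that these two groups share $k'$ selected points. The count $X$ in the first is hypergeometric, with mass function $\pi$. When $X=x$, the numbers of exchanges between the two groups that lower and raise $X$ are
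$$\gamma_-(x)=x(n_2-k'+x),\qquad \gamma_+(x)=(n_1-x)(k'-x).$$
We have $\pi(x)\gamma_+(x)=\pi(x+1)\gamma_-(x+1)$ and $\gamma_-(x)-\gamma_+(x)=(n_1+n_2)(x-\mathbb EX)$. Telescoping gives
$$\pi(x)\gamma_-(x)=(n_1+n_2)\,\mathbb E\big[(X-\mathbb EX)\mathbf 1[X\ge x]\big]\le n\sqrt{\operatorname{Var}X}\le n^{3/2}.$$
Sum over the at most $\kappa$ steps that change the sign and over the pairs of groups, and divide by $k(n-k)$. $\square$

Impurity is not linear in the counts, so even examples on which two splits agree can affect their order. The next lemma limits this effect.

*Lemma 3.2:* There is an absolute constant $\eta_0>0$ such that the following hold.

1. If $G(c)>0$ and $c\oplus s$ is a table with $s_1\ge0\ge s_0$ and $s\neq0$, then $G(c\oplus s)>G(c)$.
2. Let $c=(u,v)$ have positive entries, and let $\tilde c$ differ from it entrywise by relative error at most $\delta\le\eta_0$. Let $|s_y|,|\tilde s_y|\le M_y$, where $0<M_y\le\eta_0\min(u_y,v_y)$ for $y=0,1$. Suppose that
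$$G(c\oplus s)\le G(c),\quad G(\tilde c\oplus\tilde s)\ge G(\tilde c),\quad \tilde s_1\le s_1,\quad \tilde s_0\ge s_0 .$$
Then $|s_y-\tilde s_y|\le C\delta M_y$ for $y=0,1$.

*Proof:* For the first part, $I(u)+I(v)$ is the node size times the height of the chord of $\phi$ over $[b,a]$, evaluated at the node's overall label frequency. The move by $s$ keeps both sides nonempty, does not lower $a$, and does not raise $b$. It changes at least one of them, since $a$, $b$ and $u+v$ determine the table. By strict concavity the chord is strictly lowered.

For the second part let $\omega=-\phi''$. On positive tables the partial derivatives of $G(c\oplus t)$ in $t$ are
$$\partial_1G=\left|\int_b^a(1-q)\omega(q)\,dq\right|,\qquad \partial_0G=-\left|\int_b^a q\,\omega(q)\,dq\right| .$$
They vanish at no more than one point of each coordinate line. Thus $G$ is strictly increasing in $t_1$ and strictly decreasing in $t_0$.

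Changing variables to log-odds gives $\partial_0G=-\lambda\,\partial_1G$, where $\lambda$ is the ratio of the averages of $q^2(1-q)\omega(q)$ and $q(1-q)^2\omega(q)$ over the log-odds interval from $\log(v_1/v_0)$ to $\log(u_1/u_0)$. This defines $\lambda>0$ even when $a=b$. For both criteria each averaged function is a constant times a product of at most three factors $q$ or $1-q$, so its logarithm is $3$-Lipschitz in the log-odds. Hence, for any two positive tables,
$$|\log\lambda(c)-\log\lambda(c')|\le12\max_j|\log(c_j/c'_j)|, \tag{2}$$
where $j$ ranges over the four entries.

Let $\Pi$ be the projection onto the box $[-M_0,M_0]\times[-M_1,M_1]$, and let $f$ solve
$$f(0)=0,\qquad f'(x)=\lambda\big(c\oplus\Pi(x,f(x))\big).$$
Define $\tilde f$ likewise from $\tilde c$. The right-hand sides are bounded and Lipschitz, so both solutions exist on $\mathbb R$. With $\lambda_0=\lambda(c)$ and $\eta_0$ small, (2) puts their slopes in $[\lambda_0/2,2\lambda_0]$.

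For $t$ in the box, $G(c\oplus t)-G(c)$ has the sign of $t_1-f(t_0)$. Indeed, $G$ is constant along the part of the graph of $f$ inside the box. If $(t_0,f(t_0))$ is in the box, use monotonicity in $t_1$. Otherwise use monotonicity in both coordinates to compare $t$ with the point where the graph leaves through the top or bottom of the box. The same argument applies to $\tilde f$, and so
$$s_1\le f(s_0),\qquad \tilde s_1\ge\tilde f(\tilde s_0).$$
If $\tilde s_0\ge0$ then $0\le\tilde f(\tilde s_0)\le M_1$. If $\tilde s_0<0$ then $-M_1\le f(s_0)\le f(\tilde s_0)<0$. In either case $\lambda_0|\tilde s_0|\le2M_1$. By (2),
$$|f'(x)-\tilde f'(x)|\le C\lambda_0\left(\delta+\frac{|f(x)-\tilde f(x)|}{\min(u_1,v_1)}\right).$$
Since $\lambda_0|\tilde s_0|/\min(u_1,v_1)\le2\eta_0$, Gronwall's inequality yields $|f(\tilde s_0)-\tilde f(\tilde s_0)|\le C\delta\lambda_0|\tilde s_0|$. Therefore
$$(s_1-\tilde s_1)+\frac{\lambda_0}{2}(\tilde s_0-s_0)\le f(\tilde s_0)-\tilde f(\tilde s_0)\le C\delta\min(M_1,\lambda_0M_0).$$
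Both terms on the left are nonnegative, which proves the claim. $\square$

Next we attach to each split a small set of points that distinguishes it from its rivals. These are mistake sets of the weighted majority algorithm [11]. Kothari [9] makes a related use of the halving algorithm in query complexity.

*Lemma 3.3:* Let $\mathcal G$ be a family of at most $e^L$ binary functions on a finite ordered set, and let $r\ge1$ be an integer. There are sets $U_h$, for $h\in\mathcal G$, of size at most $32rL$ with the following property. For all $h,h'$, the first $r$ points on which they differ (all such points, if there are fewer) lie in $U_h\cup U_{h'}$.

*Proof:* Let $d_i$ be Hamming distance on the points preceding $i$. Let $\pi_{h,i}$ be the distribution on $\mathcal G$ with weights proportional to $\exp(-d_i(g,h)/(4r))$, and put $q_h(i)=\pi_{h,i}\{g:g(i)\ne h(i)\}$. Processing point $i$ multiplies the total weight by
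$$1-(1-e^{-1/(4r)})q_h(i)\le e^{-q_h(i)/(8r)}.$$
The total starts at no more than $e^L$, and $h$ itself keeps weight $1$. Thus $\sum_iq_h(i)\le8rL$, and $U_h=\{i:q_h(i)\ge1/4\}$ has the required size.

If $i$ is among the first $r$ disagreements of $h$ and $h'$, then $d_i(h,h')<r$, so $\pi_{h',i}\ge e^{-1/2}\pi_{h,i}$. Hence $q_{h'}(i)\ge e^{-1/2}(1-q_h(i))$, which exceeds $1/4$ when $i\notin U_h$. $\square$

Now let $m\ge3$ and fix an arbitrary *pool* of $N=2m$ examples $(x_i,y_i)$. On a subset of the pool, the algorithm can only select the first split inducing a given nonconstant pattern on the pool. Let $\mathcal G$ list these splits, each in both orientations ($h$ and $1-h$), viewed as subsets of $[N]$.

A *test set* consists of the points with one given label in an intersection of at most $D+1$ members of $\mathcal G$. Put
$$L=\lceil C_0Dd\log m\rceil,\qquad \epsilon=L^{-9},$$
where $C_0$ is a sufficiently large absolute constant. By Sauer's lemma, $|\mathcal G|$ and the number of test sets are at most $e^L$. The constants $C$ in this section do not depend on $C_0$.

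We reveal the sample through random restrictions, as in circuit complexity [8]. A *restriction* is a vector $\rho\in\{0,\frac12,1\}^N$. Its *free set* $F(\rho)$ consists of the coordinates equal to $\frac12$, and an *extension* is a restriction agreeing with it off $F(\rho)$. A restriction with no free coordinates is a *sample*, identified with the examples at which it equals $1$. For any vector $w$ write $w(E)=\sum_{i\in E}w_i$. We use three further terms.

- A sample $\xi$ is *typical* for $\rho$ if it extends $\rho$ and $|\xi(E)-\rho(E)|\le\sqrt{L|E\cap F(\rho)|}$ for every test set $E$.
- A restriction $\rho$ is *$\theta$-dense* if $|E\cap F(\rho)|\ge\theta|E|/2-3L$ for every test set $E$.
- A *random refinement* of $\rho$ independently leaves each free coordinate free with probability $\epsilon$, and otherwise sets it to a fair bit.

Let $A$ be an intersection of fewer than $D$ members of $\mathcal G$. We say that $h\in\mathcal G$ *wins* in $A$ under $\xi$ if it is the first split of maximum gain on the examples of $\xi$ in $A$, and is oriented so that $G>0$. The *shortlist* $\mathcal L(A,\rho,\rho')$ consists of all $h$ that win in $A$ under some sample typical for both $\rho$ and $\rho'$.

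*Lemma 3.4:* Let $\rho$ be $\theta$-dense, where $0<\theta\le1$, and let $\rho'$ be a random refinement of $\rho$. Then
$$\mathbb E\,|\mathcal L(A,\rho,\rho')|\le L^{43}\theta^{-6}.$$

*Proof:* We first show that a slight push in favor of a shortlisted split $h$ moves $\rho'$ into a set $V_h$, at bounded cost in probability. We then show that no restriction belongs to many of the sets $V_h$.

Write $F=F(\rho)$. For $h,h'\in\mathcal G$ and a label $y$, let $J_y$ be the set of points of $F\cap A$ with label $y$ on which they differ, and let $r_y=|J_y|$. Define the *lead* of $h$ over $h'$ under a restriction $\sigma$ by
$$\Delta_y(h,h';\sigma)=(2y-1)\sum_{i\in A:\,y_i=y}\big(h(x_i)-h'(x_i)\big)\sigma_i .$$
It is antisymmetric in $h,h'$. Applying density to the two test sets in the sum gives
$$|\Delta_y(h,h';\sigma)|\le 2(r_y+6L)/\theta. \tag{3}$$
The value of coordinate $i$ *favorable* to $h$ is $1$ if $h(x_i)=y_i$, and $0$ otherwise. Moving a coordinate to this value lowers no lead of $h$.

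Apply Lemma 3.3 separately to the two label classes of $F\cap A$, and let $U_h^r$ be the union of the two resulting sets. Put $B_h=U_h^{L^7}$, so that $|B_h|\le64L^8$, and
$$w_h(i)=L^{-2}\max\{r^{-1/2}: r\le N\text{ a power of two},\ i\in U_h^r\},$$
with $\max\emptyset=0$. There are at most $L$ values of $r$. Using these, and the largest one not exceeding $r_y$, we obtain respectively
$$\sum_iw_h(i)^2\le64L^{-2},\qquad w_h(J_y)+w_{h'}(J_y)\ge L^{-2}\sqrt{r_y/2}. \tag{4}$$

Let $V_h$ be the set of extensions $\sigma$ of $\rho$ that have no free coordinate in $B_h$ and admit a *witness*. A witness is a sample $\xi$, typical for $\rho$, under which $h$ wins in $A$ and for which two conditions hold. First, every non-free coordinate of $\sigma$ either agrees with $\xi$ or is favorable to $h$. Second, for all $h'$ and $y$,
$$\Delta_y(h,h';\sigma)\ge\Delta_y(h,h';\xi)+\tfrac18w_h(J_y)-3\sqrt{L\epsilon r_y}-7L. \tag{5}$$

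*The push.* Obtain $\rho^h$ from $\rho'$ as follows. Set every free coordinate in $B_h$ to its favorable value; this device is familiar from Razborov's proof of the switching lemma [13]. Independently reset each coordinate $i\in F\setminus F(\rho')$ to its favorable value with probability $w_h(i)$.

By (1), except with probability $4|\mathcal G|e^{-3L}$, the following hold for all $h'$ and $y$. At least $w_h(J_y)/8-3L$ coordinates of $J_y$ move from the unfavorable to the favorable value, and at most $2\epsilon r_y+3L$ coordinates of $J_y$ are free in $\rho'$. The leads under a sample typical for $\rho'$ then differ from those under $\rho'$ by at most $2\sqrt{L(2\epsilon r_y+3L)}$. On this event, any sample that places $h$ on the shortlist is a witness for $\rho^h\in V_h$.

For a restriction $\sigma$ let $W(\sigma)=\sum_{i\in F}w_h(i)\chi_i$, where $\chi_i$ is $1$, $-1$ or $0$ according as $\sigma_i$ is favorable, unfavorable or free. The density of the law of $\rho^h$ with respect to that of $\rho'$ is at most
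$$\left(1+\frac{2\epsilon}{1-\epsilon}\right)^{|B_h|}\prod_{i\in F}(1+w_h(i)\chi_i)\le2e^{W}.$$
Under the law of $\rho'$ the $\chi_i$ are independent and symmetric, so (4) gives
$$\mathbb E\big[e^W\mathbf 1[W>1]\big]\le e^{-3L}\,\mathbb Ee^{(3L+1)W}\le Ce^{-3L}.$$
Consequently
$$\Pr\big(h\in\mathcal L(A,\rho,\rho')\big)\le2e\Pr(\rho'\in V_h)+Ce^{-2L}. \tag{6}$$

*The overlap.* Fix $\sigma$, and choose a witness for each $h$ with $\sigma\in V_h$. Put $\eta=\theta L^{-6}$ and $Q=\lceil3L^7/\theta\rceil$. Give $h$ a color consisting of

- the value $\lfloor\log_{1+\eta}c_j\rfloor$ for each entry $c_j$ of its table under its witness, with a special symbol for $c_j=0$; and
- the residue of $\lfloor\sigma(\{i\in A\cap h:y_i=y\})\rfloor$ modulo $Q$, for each $y$.

There are at most $(L/\eta)^4Q^2\le16L^{42}\theta^{-6}$ colors. By (6), the lemma follows if no color is used twice.

Suppose that $h,h'$ have the same color, with witnesses $\xi,\xi'$. Abbreviate $\Delta_y(\cdot)=\Delta_y(h,h';\cdot)$. Call the label $y$ *close* if $r_y\le L^7$ and *far* otherwise.

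If $y$ is close then $J_y\subseteq B_h\cup B_{h'}$, so $\sigma$ has no free coordinate in $J_y$. Thus $\Delta_y(\sigma)$ is an integer. It is divisible by $Q$ because the colors agree, and has magnitude less than $Q$ by (3). Hence it is zero, and the first condition on witnesses gives
$$\Delta_y(\xi)\le0\le\Delta_y(\xi'). \tag{7}$$
If $y$ is far, add (5) for $h$ and for $h'$. The leads under $\sigma$ cancel, and by (4)
$$\Delta_y(\xi')-\Delta_y(\xi)\ge\frac{\sqrt{r_y/2}}{8L^2}-6\sqrt{L\epsilon r_y}-14L\ge\frac{\sqrt{r_y}}{16L^2}. \tag{8}$$

First suppose that some label $y$ is close. Since $h$ wins under $\xi$ and $h'$ wins under $\xi'$, (7) and Lemma 3.2.(1) force $\Delta_{1-y}(\xi)\ge0\ge\Delta_{1-y}(\xi')$. By (8) the other label is close too. Applying the same reasoning to it shows that all four leads vanish. So $h$ and $h'$ have equal tables under $\xi$, and equal tables under $\xi'$. The fixed tie-breaking order then gives $h=h'$.

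It remains to rule out that both labels are far. Let $c$ and $\tilde c$ be the tables of $h$ under $\xi$ and $\xi'$. Let $c\oplus s$ and $c'=\tilde c\oplus\tilde s$ be those of $h'$. The common color gives $|c_j-c'_j|\le\eta c_j$.

Fix an entry $j$, with label $y$, and let $n_j,n'_j$ count the points of $F$ in the corresponding test sets of $h$ and $h'$. Typicality gives
$$c_j\ge n_j/2-\sqrt{Ln_j}\ge n_j/4-L,$$
and likewise $c'_j\ge n'_j/4-L$. The two test sets cover $J_y$, so $L^7<n_j+n'_j\le12c_j+8L$. Hence $c_j\ge L^7/13$ and $n_j,n'_j\le Cc_j$. Since both witnesses are typical for $\rho$, it follows that
$$|\tilde c_j-c_j|\le C\sqrt{Lc_j},\qquad M_y:=\max(|s_y|,|\tilde s_y|)\le\eta c_j+C\sqrt{Lc_j}. \tag{9}$$

Let $c_*$ be the smallest entry of $c$, and now let $y$ be its label. By (8), $\tilde s_1<s_1$ and $\tilde s_0>s_0$. By (9), Lemma 3.2.(2) therefore applies with $\delta=C\sqrt{L/c_*}$. Combining (3) with (9) gives
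$$M_y\le\min(Cr_y/\theta,\ \eta c_*)+C\sqrt{Lc_*}\le C\sqrt{r_y\eta c_*/\theta}+C\sqrt{Lc_*},$$
and so
$$\Delta_y(\xi')-\Delta_y(\xi)\le C\delta M_y\le C\sqrt{L\eta r_y/\theta}+CL\le CL^{-5/2}\sqrt{r_y}.$$
For large $C_0$ this contradicts (8). $\square$

## IV. Trees of Bounded Depth

*Theorem 4.1:* There is an absolute constant $C$ such that for either criterion, all $\mathcal H,D,\nu,\alpha$ as above, every distribution $P$, and all $m\ge3$ and $i\in[m]$,
$$\Pr(T_S\ne T_{S^{i,U}})\le\delta_m:=\frac{(d\log m)^{CD^2}}{\sqrt m}.$$
In particular the greedy tree is weakly $(0,\delta_m)$-hypothesis-stable. Conversely, there is a distribution under which it is weakly $(0,\delta)$-hypothesis-stable only for $\delta=\Omega(m^{-1/2})$.

*Proof:* For the converse take a constant input and fair labels. The tree is then a single leaf, and Theorem 2.3 applies.

For the upper bound, the pair $(S,S^{i,U})$ can be generated, up to order, by drawing a pool of $2m$ examples, selecting $m$ of them uniformly, and making one uniform exchange. We prove the bound for every fixed pool.

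Let $\rho^0$ have all coordinates free, and let $\rho^{\tau+1}$ be a random refinement of $\rho^\tau$ for $\tau<3D$. Let $\xi$ be a uniform sample extending $\rho^{3D}$. Then $\xi$ is uniform on $\{0,1\}^N$. The set $F=F(\rho^{3D})$ is independent of $\xi$, and contains each point independently with probability $\theta=\epsilon^{3D}$. We will prove a bound of the form $L^{CD^2}/\sqrt m$, which is trivial if $\theta m<6$, so assume $\theta m\ge6$.

Let $\mathscr A$ be the event that $\xi$ has exactly $m$ ones, and that $F$ contains at least $\theta m/4$ of its ones and at least $\theta m/4$ of its zeros. By (1) and $\binom{2m}{m}4^{-m}\ge1/(2\sqrt m)$,
$$\Pr(\mathscr A)\ge\frac1{4\sqrt m}. \tag{10}$$
On $\mathscr A$, obtain $\xi^*$ by exchanging a uniform one and a uniform zero of $\xi$ inside $F$. The construction is invariant under permutations of $[N]$. So, given $\mathscr A$, the pair $(\xi,\xi^*)$ has the required distribution. Given $\mathscr A$ and the restrictions, each of $\xi,\xi^*$ is uniform among the samples of size $m$ extending $\rho^{3D}$.

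Let $\mathscr B$ be the event that, for some $\tau$, either $\rho^\tau$ is not $\epsilon^\tau$-dense or one of $\xi,\xi^*$ is not typical for $\rho^\tau$. By (1) and Hoeffding's inequality,
$$\Pr(\mathscr A\cap\mathscr B)\le(3D+1)e^L\big(e^{-3L}+4e^{-2L}\big)\le1/m. \tag{11}$$

We build a list of candidate nodes in each of three passes $k=0,1,2$. A pass starts from the root $[N]$. For $j=0,\dots,D-1$ put $\tau=kD+j$. If $\rho^\tau$ is $\epsilon^\tau$-dense, then every candidate $A$ of depth $j$ and every $h\in\mathcal L(A,\rho^\tau,\rho^{\tau+1})$ contribute the candidates $A\cap h$ and $A\setminus h$. Otherwise the pass stops. Let $K_k$ count the candidates, with multiplicity.

The candidates of depth $j$ are determined before $\rho^{\tau+1}$ is drawn. Lemma 3.4 therefore applies level by level, and gives
$$\mathbb E\big[K_k\mid\rho^0,\dots,\rho^{kD}\big]\le K:=(D+1)\big(2L^{43}\theta^{-6}\big)^D\le L^{CD^2}.$$
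Keep the shortest of the three lists, and let $K_*$ be its length. Three conditional applications of Markov's inequality give $\Pr(K_*>x)\le(K/x)^3$. Hence
$$\mathbb EK_*^2\le3K^2. \tag{12}$$

On $\mathscr A\setminus\mathscr B$, induction on depth shows that every node of $T_\xi$ and of $T_{\xi^*}$ is a candidate, and that its split, if any, is on the corresponding shortlist. If the trees differ, consider a shallowest node at which they do. One of the following quantities must have different signs under $\xi$ and $\xi^*$:

- the difference in gain between two shortlisted splits;
- the gain of a shortlisted split minus $\alpha$;
- the number of examples at the node minus $\nu$; or
- the difference between the node's two label counts.

Over the whole list there are at most $4K_*^2$ such comparisons, and the restrictions determine which they are.

Each comparison depends on the counts in at most nine groups: the complement of the node, and the eight classes given by two splits and the label. Along a line as in Lemma 3.1, every table entry is affine, and is either positive or identically zero in the interior of the feasible interval. There the comparison is a rational function of bounded degree or, for entropy, has a second derivative of that form. By Rolle's theorem it either vanishes identically or has at most $C$ zeros. Thus Lemma 3.1 applies to the points of $F$ with $g\le9$ and $\kappa\le C$.

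Given the restrictions and $\mathscr A$, each comparison therefore changes sign with probability at most
$$C\frac{(2m)^{3/2}}{(\theta m/4)^2}\le\frac{C}{\theta^2\sqrt m}.$$
Given the restrictions alone, $\mathscr A$ requires $|F|\ge\theta m/2$ and one particular value of a $\mathrm{Bin}(|F|,\frac12)$ variable. It thus has conditional probability at most $C/\sqrt{\theta m}$. Together with (10)–(12), this gives
$$\Pr(T_\xi\ne T_{\xi^*}\mid\mathscr A)\le4\sqrt m\left(\frac1m+\frac{CK^2}{\theta^{5/2}m}\right)\le\frac{L^{CD^2}}{\sqrt m}.$$
If $D\le\log m$ then $L\le(d\log m)^C$, and the theorem follows. If $D>\log m$ the stated bound exceeds $1$. $\square$

Some limit on depth is necessary. With one continuous feature and independent fair labels, a fully grown tree fits its sample. Then $T_{S^{i,U}}$ classifies $U$ correctly, while $T_S$ does so with probability only $1/2$.

The theorem extends to two further steps of CART.

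*Corollary 4.2:*

1. If each axis-parallel threshold is moved to the midpoint of the adjacent feature values at its node, the bound of Theorem 4.1 increases by at most $2^{D+1}/m$.
2. Suppose the tree is pruned to the rooted subtree minimizing the number of training errors plus a fixed penalty per leaf, with majority labels and with ties broken by a fixed order on shapes. Then it changes with probability at most $(d\log m)^{C_D}/\sqrt m$, where $C_D$ depends only on $D$.

*Proof:* Suppose the unmoved trees agree. A midpoint can differ only if the removed or inserted example is, in its own sample, the unique nearest example above the threshold at some node. Each sample has fewer than $2^D$ such examples, so exchangeability gives the first claim.

For the second, repeat the proof of Theorem 4.1 with $2^D+1$ passes in place of three. Then $\theta^{-1}$ and $\mathbb EK_*^{2^D}$ are at most $L^{C_D}$. At most $K_*^{2^D}$ unlabeled trees can be formed from the candidates. For each of them, add a comparison for the difference in cost between every two of its rooted subtrees. These comparisons are piecewise affine functions of at most $2^{D+1}$ counts. Their number per tree, and their numbers of pieces, are bounded in terms of $D$, so Lemma 3.1 applies as before. If no comparison changes sign, the pruned trees agree. $\square$

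Finally, the second-moment argument of Devroye and Wagner [6] shows that leave-one-out accurately estimates the risk of the trees that it tests.

*Corollary 4.3:* For $m\ge4$ let $\widehat{\mathrm R}=m^{-1}\sum_{i=1}^m\ell(T_{S^i},Z_i)$. Under every distribution,
$$\mathbb E\big(\widehat{\mathrm R}-\mathrm R(T_{S^m})\big)^2\le\frac1{2m}+6\delta_{m-1}.$$

*Proof:* Put $W_i=\ell(T_{S^i},Z_i)-\mathrm R(T_{S^i})$, so that $\mathbb EW_i^2\le1/4$. For $j\ne i$, let $W_i'$ be computed with $Z_j$ replaced by an independent copy. Integrating over $Z_j$ gives $\mathbb EW_i'W_j=0$, and Theorem 4.1 then gives $\mathbb EW_iW_j\le2\delta_{m-1}$. The average of the $W_i$ therefore has second moment at most $1/(4m)+2\delta_{m-1}$.

Up to order, $S^i$ and $S^m$ differ in at most one example, so $\mathbb E(\mathrm R(T_{S^i})-\mathrm R(T_{S^m}))^2\le\delta_{m-1}$. The claim follows from Jensen's inequality and $(x+y)^2\le2x^2+2y^2$. $\square$
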